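# Gapped Dampening: The Exact Price of Element Local Sensitivity in Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With probability $1-\beta$, the exponential mechanism selects one of $k$ elements while losing at most $2\ln(k/\beta)/\epsilon$ times the global sensitivity. The local dampening mechanism of Farias et al. replaces the global sensitivity by a sequence of steps that depends on the database and on the element. We ask how many of its own steps each element must concede before a private mechanism can compete with all elements. We call this number the *depth*, and we show that its optimal value is

$$\frac{1+o(1)}{\epsilon}\ \min_{L\in\{1,2,\dots\}}\Big[\Big(2+\frac1L\Big)\ln k+2L\ln\frac1\beta\Big]\qquad\text{as } k/\beta\to\infty .$$

The upper bound holds for every admissible sensitivity function and is attained by the *gapped dampening mechanism*. The lower bound holds even when each element has a fixed, public sensitivity. Hence the constant $4$ of the generalized exponential mechanism can asymptotically be replaced by $14/5$, and by nothing smaller. For flat and non-decreasing sensitivity functions the optimal constant is $2$, as for global sensitivity. To leading order, dependence on the database is therefore free, while dependence on the element costs a factor of up to $7/5$.

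**Keywords** Differential Privacy · Private Selection · Local Sensitivity · Lower Bounds

## 1 Introduction

*Differential privacy* [2] requires that a change to one individual's data barely affect the distribution of a released answer. For a non-numeric query, the answer is an element of a finite range $\mathcal R$, and a utility function $u(x,r)$ scores each element $r$ on the database $x$. The *exponential mechanism* [3] solves this problem with error proportional to the largest sensitivity over all databases and all elements.

Both maxima can be wasteful. *Local sensitivity* [4] avoids the maximum over databases, and the *generalized exponential mechanism* [5] avoids the maximum over elements. Farias et al. [1] avoid both with the *element local sensitivity*. Their *local dampening mechanism* measures each score in steps, where the $t$-th step of an element is its sensitivity at distance $t$ from the database.

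**Example 1.** Suppose we want the node of a graph that lies in the most triangles, and edges are private. The global sensitivity is $|V|-2$, and the local sensitivity can be driven by a single hub. The score of a node $v$, however, has sensitivity at most $\deg(v)+t$ at distance $t$. If a node of small degree has a high score, we would like to match that score up to a loss that depends on this degree alone.

Local dampening gives no such guarantee. It can reverse the order of the scores, which is the *inversion problem* of [1], and its behavior depends on a shift of the utility function. This raises a question about the steps themselves. *For which $t$ can a private mechanism always match the score of every element, discounted by that element's first $t$ steps?*

For global sensitivity the answer is about $2\ln(k/\beta)/\epsilon$. For sensitivities that depend only on the element, $4\ln(k/\beta)/\epsilon$ suffices [5]. We determine the answer to leading order for all ratios of $\ln k$ to $\ln(1/\beta)$. Our contributions are the following:

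- We define the depth of a mechanism. We show that neither a fixed nor an infinite shift gives local dampening a bounded depth, and that bounded depth requires inversions (Section 3).
- We introduce the gapped dampening mechanism. It uses the same utility and sensitivity functions as local dampening, and it derives the shift from the data without releasing it (Section 4).
- We prove matching lower bounds for all $\epsilon$-differentially private mechanisms. The optimal depth is piecewise linear in $\ln k$ and $\ln(1/\beta)$, with infinitely many pieces (Section 5).
- We apply the mechanism to Example 1 (Section 6).

Section 2 gives the definitions, Section 4.6 discusses related work and Section 7 concludes. The privacy guarantee (Theorem 2) is proved in the text, and the other proofs are in the appendix.

## 2 Differential Privacy

A database is a vector $x\in\mathcal D^n$, and $d$ is the Hamming distance. The range $\mathcal R$ has $k\ge2$ elements.

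**Definition 1.** ($\epsilon$-Differential Privacy [2]). A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(x)=r]\le e^{\epsilon}\Pr[\mathcal M(y)=r]$ for all $r\in\mathcal R$ whenever $d(x,y)\le1$.

By iteration, probabilities change by a factor of at most $e^{\epsilon c}$ between databases at distance $c$. Throughout, $0<\epsilon\le1$ and $0<\beta\le1/4$. We write

$$K=\ln k,\qquad B=\ln(1/\beta),\qquad N=K+B .$$

All constants hidden in $O(\cdot)$ are absolute.

### 2.1 Sensitivity Functions

Let $u:\mathcal D^n\times\mathcal R\to\mathbb R$ be a utility function. The element local sensitivity $LS^u(x,t,r)$ is the largest value of $|u(y,r)-u(y',r)|$ with $d(x,y)\le t$ and $d(y,y')\le1$. Its maximum over $r$ is $LS^u(x,t)$, and its maximum over all arguments is the global sensitivity $\Delta u$.

**Definition 2.** (Admissibility [1]). A real-valued function $\delta(x,t,r)$ is *admissible* for $u$ if, for all $r$, all integers $t\ge0$ and all $x,y$ with $d(x,y)\le1$,

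$$\delta(x,0,r)\ge|u(x,r)-u(y,r)|\quad\text{and}\quad\delta(x,t+1,r)\ge\delta(y,t,r).$$

The functions $LS^u(x,t,r)$, $LS^u(x,t)$ and $\Delta u$ are admissible when finite.

**Definition 3.** (Classes). An admissible function $\delta$ is

1. *constant* if it depends on none of its arguments;
2. *static* if it depends only on $r$;
3. *flat* [1] if it does not depend on $r$;
4. *non-decreasing* [1] if $u(x,r)\ge u(x,r')$ implies $\delta(x,t,r)\ge\delta(x,t,r')$ for all $t$.

Constant functions are flat, and flat functions are non-decreasing.

### 2.2 Dampening and Discounted Scores

The breakpoints of [1] are $b(x,i,r)=\sum_{j=0}^{i-1}\delta(x,j,r)$ and $b(x,-i,r)=-b(x,i,r)$, for $i\ge0$. The dampened score $D_{u,\delta}(x,r)$ is the value at $u(x,r)$ of the piecewise linear function through the points $(b(x,i,r),i)$. Local dampening outputs $r$ with probability proportional to $\exp(\epsilon D_{u,\delta}(x,r)/2)$. Shifting by $s$ replaces $u$ with $u^s=u-s$.

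**Definition 4.** (Discounted score). For $i\in\mathbb Z$, let $\ell(x,i,r)=u(x,r)-b(x,i,r)$.

When $\delta>0$, we have $D_{u^s,\delta}(x,r)\ge i$ exactly when $\ell(x,i,r)\ge s$. The discounted scores thus describe all shifts at once.

**Lemma 1.** *Let $\delta$ be admissible. If $d(x,y)\le1$, then $\ell(x,i+1,r)\le\ell(y,i,r)$ for all $i\in\mathbb Z$. In particular, $\ell(x,i,r)$ is non-increasing in $i$. Also, $b(x,i,r)+b(x,j,r)\le b(x,i+j,r)$ for $i,j\ge0$.*

## 3 Dampening Depth

### 3.1 The Optimal Depth

**Definition 5.** (Depth). Let $t\ge0$ be an integer. An element $r$ is *$t$-good* at $x$ if

$$u(x,r)\ \ge\ \max_{r'\in\mathcal R}\ \big[u(x,r')-b(x,t,r')\big],$$

and *$t$-bad* otherwise. A mechanism has *depth* $t$ for $(u,\delta)$ if, on every database, its output is $t$-good with probability at least $1-\beta$.

In terms of dampening, a $t$-good element has a non-negative dampened score under every shift that gives some element a dampened score of at least $t$. Its error is at most $b(x,t,r^*)$, where $r^*$ is a best element, however sensitive the other elements are.

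For a class of sensitivity functions, let $t^*$ be the least $t$ such that every pair $(u,\delta)$ in the class has an $\epsilon$-differentially private mechanism of depth $t$. Here $k$ is fixed, while $\mathcal D$ and $n$ are arbitrary. Define

$$\Phi=\min_{L\in\{1,2,\dots\}}\big[(2+1/L)K+2LB\big].$$

**Theorem 1.** (Optimal depth).

1. *For the class of all admissible functions, and for the class of static functions, $\epsilon t^*=\Phi\pm O(\sqrt{N\ln N})$.*
2. *For each of the classes of non-decreasing, flat and constant functions, $\epsilon t^*=2N\pm O(\sqrt{N\ln N})$.*

Theorem 1 follows from Theorems 2, 3 and 4 below. The function $\Phi$ equals $3K+2B$ for $K\le4B$ and $\frac52K+4B$ for $4B\le K\le12B$, and it changes slope at every ratio $K/B=2L(L+1)$. The inequality of arithmetic and geometric means and the choice $L=\lceil\sqrt{K/(2B)}\,\rceil$ give

$$2K+2\sqrt{2KB}\ \le\ \Phi\ \le\ 2N+2\sqrt{2KB}. \tag{1}$$

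Taking $B=\sqrt K$ shows that no bound of the form $\epsilon t^*\le2\ln k+O(\ln(1/\beta))$ holds for static functions.

**Corollary 1.** *For admissible functions, and for static functions,*

$$\limsup_{k/\beta\to\infty}\ \frac{\epsilon t^*}{\ln(k/\beta)}=\frac{14}5 .$$

*The limit is attained along $\beta=k^{-1/4}$.*

### 3.2 Shifting and the Inversion Problem

Neither version of local dampening has a depth bounded in terms of $k$, $\beta$ and $\epsilon$. In the next two examples, $x\in\{0,1\}^n$ has $|x|$ ones and $\mathcal R=\{r_1,r_2\}$.

**Example 2.** (Fixed shift). Fix $s$ and $t$. Let $u(x,r_j)=s+j(2t+1+|x|)$ and $\delta(x,\cdot,r_j)=j$. At $x=0$, both elements have $D_{u^s,\delta}=2t+1$, so each is chosen with probability $1/2$. But $r_1$ is $t$-bad, since $u(0,r_1)=s+2t+1<s+2t+2=\ell(0,t,r_2)$.

**Example 3.** (Infinite shift). Shifted local dampening [1] lets $s\to\pm\infty$ and assumes $\delta(x,t,r)=\Delta u$ for $t\ge n$. For large $s$,

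$$D_{u^s,\delta}(x,r)=-n+\frac{u(x,r)-s+b(x,n,r)}{\Delta u},$$

and symmetrically for large $-s$. So for flat $\delta$ it is exactly the exponential mechanism. Let $u(x,r_1)=0$, and let $u(x,r_2)$ be $n+|x|$ if $|x|<n$ and $\Lambda$ otherwise. Take $\delta=LS^u(x,t)$. Then $\ell(0,n-1,r_2)=1$, so $r_1$ is $(n-1)$-bad at $x=0$. Its probability tends to $1/2$ as $\Lambda\to\infty$.

One might try to repair this by removing inversions. Call a mechanism *inversion-free* if $u(x,r)>u(x,r')$ always implies that $r$ is at least as likely as $r'$. Such a mechanism can be almost uninformative.

**Lemma 2.** *For every $k\ge3$ there are a static pair $(u,\delta)$ and a database on which, for every $t$, every inversion-free $\epsilon$-differentially private mechanism is $t$-good with probability at most $e^{2\epsilon}/(e^{2\epsilon}+k-1)$.*

## 4 Gapped Dampening Mechanism

The mechanism adds noise to the *index* of each discounted score and takes the largest result. It then applies a test that occasionally restarts the procedure.

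### 4.1 Gapped Noise

Write $E\sim\mathrm{Geo}(\lambda)$ if $E$ is a non-negative integer with $\Pr[E\ge j]=e^{-\lambda j}$ for all integers $j\ge0$.

**Definition 6.** (Gapped noise). For $\lambda>0$ and integers $m\ge1$ and $h\ge0$, the gapped noise is $Z=E+h\lfloor E/m\rfloor$, where $E\sim\mathrm{Geo}(\lambda)$. Its tail is $F(i)=\Pr[Z\ge i]$, with $F(-\infty)=1$ and $F(\infty)=0$.

The support of $Z$ consists of bands of length $m$ separated by gaps of length $h$.

**Lemma 3.** *For $i\in\mathbb Z\cup\{\pm\infty\}$ and integers $w\ge0$ and $L\ge1$:*

1. $F(i-w)\le e^{\lambda w}F(i)$;
2. $F(i-w)\le e^{\lambda(w-h)}F(i)$ *if* $w\ge m+h$;
3. $F(Lm+(L-1)h)=e^{-\lambda Lm}$.

### 4.2 Dampening Race

Fix an order on $\mathcal R$, and compare pairs (score, element) lexicographically.

**Definition 7.** (Race). Let $\gamma>0$ and let $T_0\ge0$ be an integer. Independently draw $T$ with $T-T_0\sim\mathrm{Geo}(\gamma)$ and a gapped noise $Z_r$ for each $r$. The *winner* is the element with the largest pair $(\ell(x,T-Z_r,r),r)$. The *critical index* of $r$ is

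$$A_r(x,T)=\sup\big\{a\in\mathbb Z:\ (\ell(x,a,r),r)>(\ell(x,T-Z_{r'},r'),r')\text{ for all }r'\ne r\big\},$$

which may be $\pm\infty$.

Up to rounding and ties, $A_r$ is the dampened score of $r$ when the shift is the best noisy score among the other elements. It does not depend on $Z_r$, and $r$ wins exactly when $Z_r\ge T-A_r(x,T)$.

**Definition 8.** (Regular weight). A function $\omega(T,a)\in[0,\infty]$ is *regular* if it is non-decreasing in $a$ and $\omega(T+1,a-1)\ge e^{-2\lambda}\omega(T,a)$. We write $P_\omega(x,r)=\mathbb E[\omega(T,A_r(x,T))]$.

A minimum of regular weights is regular. The weight

$$\omega_0(T,a)=F(T-a)$$

is regular by Lemma 3, and $P_{\omega_0}(x,r)$ is the probability that $r$ wins. From here on $\delta$ is admissible and $\epsilon_0=2\lambda+\gamma$.

**Lemma 4.** *If $\omega$ is regular and $d(x,y)\le1$, then $P_\omega(y,r)\ge e^{-\epsilon_0}P_\omega(x,r)$.*

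**Lemma 5.** *Suppose $T\le t$. If $A_r(x,T)\ge0$, then $r$ is $t$-good at $x$. If $\delta$ is non-decreasing, then $A_r(x,T)\ge T-t$ suffices.*

These lemmas already give a simple mechanism with an explicit bound.

**Lemma 6.** (Plain race). *With $h=0$ and suitable $\lambda,\gamma,T_0$, outputting the winner is $\epsilon$-differentially private and has depth at most $\big(\sqrt{2\ln(2k/\beta)}+\sqrt{\ln(2/\beta)}\big)^2/\epsilon$.*

The plain race is not optimal. It can fail when $T>t$, and making this event rare requires a substantial budget $\gamma$. We will make $\gamma$ negligible and reject most races with large $T$ instead.

### 4.3 Gapped Dampening Mechanism

There are two versions, one for all admissible functions and one for non-decreasing functions. Both use

$$\eta=\frac18\sqrt{\frac{\ln N}{N}}\le\frac18,\qquad\lambda=\frac{\epsilon}{2(1+8\eta)},\qquad\gamma=2\lambda\eta,\qquad W=\Big\lceil\frac{\ln(1/\eta)}{\gamma}\Big\rceil .$$

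Given $L$ from Table 1, let $m$ and $h$ be the least even integers with $\lambda Lm\ge\ln(k/\eta)$ and $\lambda h\ge\ln(3/\beta)$. Let $\Gamma=Lm+(L-1)h$ and $T_1=T_0+W$.

**Table 1.** Parameters of the two versions.

| Parameter | General | Non-decreasing |
|---|---|---|
| $L$ | a minimizer in $\Phi$ | $1$ |
| $T_0$ | $\Gamma+h/2$ | $0$ |
| depth $t$ | $T_1+(m+h)/2$ | $T_1+m+h$ |
| margin $\mu(T,a)$ | $2a$ | $a-T+t$ |

Define

$$\omega_1(T,a)=e^{-2\lambda(T-T_1)}F(2T_1-T-a),\qquad\omega_2(T,a)=\tfrac1k\,e^{\lambda(\mu(T,a)-h)},$$

and let $\omega=\min(\omega_0,\omega_1,\omega_2)$. Both $\omega_1$ and $\omega_2$ are non-decreasing in $a$, and both are multiplied by exactly $e^{-2\lambda}$ when $(T,a)$ becomes $(T+1,a-1)$. Hence $\omega$ is regular.

**Algorithm 1.** Gapped dampening $M_{GD}(x,\epsilon,\beta,u,\delta,\mathcal R)$

1. Run a race with fresh randomness. Let $r$ be its winner and let $a=A_r(x,T)$.
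2. With probability $\omega(T,a)/\omega_0(T,a)$, return $r$. Otherwise go to line 1.

Only $r$ is released. The weight $\omega_2$ suppresses winners with negative margin. The weight $\omega_1$ suppresses large $T$, and it relies on the gaps. Along $(T,a)\to(T+1,a-1)$, the weight $\omega_1$ always decays at the full permitted rate, while $\omega_0$ stays constant across a gap. Once a whole gap has been crossed beyond $T_1$, their ratio is at most $\beta/3$.

This explains the formula for $\Phi$. In units of $1/\epsilon$, the general version spends about $B$ on the margin, $2K+2(L-1)B$ on the noise, and $K/L+B$ on reaching and crossing a gap.

### 4.4 Privacy Guarantee and Implementation

Restarting divides the output probabilities by a quantity that depends on the database. We control this quantity by locating the rejections. Let $\nu(T,a)=\eta/k$ for $T\le T_1$ and $\nu(T,a)=1$ for $T>T_1$. This weight is regular.

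**Lemma 7.** *We have $\omega_1\ge\omega_0$ if $T\le T_1$, and $\omega_2\ge\omega_0$ if $T-a\le\Gamma$. Consequently, $\omega_0\le\nu$ wherever $\omega<\omega_0$.*

**Theorem 2.** *Both versions of $M_{GD}$ satisfy $\epsilon$-differential privacy if $\delta$ is admissible. Each race is accepted with probability at least $3/4$.*

*Proof.* Given $T$ and the noises of the other elements, $r$ wins with probability $\omega_0(T,A_r)$. It therefore wins and is accepted with probability $\omega(T,A_r)$. Hence

$$\Pr[M_{GD}(x)=r]=\frac{P_\omega(x,r)}{\alpha(x)},\qquad\text{where }\alpha(x)=\sum_rP_\omega(x,r).$$

By Lemma 7, $\omega_0-\omega=\min(\omega_0,\nu)-\min(\omega,\nu)$ everywhere. Since $\sum_rP_{\omega_0}(x,r)=1$, we get $\alpha=1-U+V$, where

$$U(x)=\sum_rP_{\min(\omega_0,\nu)}(x,r),\qquad V(x)=\sum_rP_{\min(\omega,\nu)}(x,r).$$

The values $T\le T_1$ contribute at most $k\cdot\eta/k$ to $U$. The values $T>T_1$ contribute $\Pr[T>T_1]\le\eta$, since every race has exactly one winner. Thus $0\le V\le U\le2\eta$, and $\alpha\ge1-2\eta\ge3/4$.

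Let $d(x,y)\le1$. The weights defining $U$ and $V$ are regular, so Lemma 4 gives

$$\alpha(y)-\alpha(x)=[U(x)-U(y)]+[V(y)-V(x)]\le(1-e^{-\epsilon_0})\,(U(x)+V(y))\le4\eta\epsilon_0 .$$

Therefore $\alpha(y)/\alpha(x)\le e^{6\eta\epsilon_0}$. Applying Lemma 4 to $\omega$,

$$\Pr[M_{GD}(x)=r]\le e^{\epsilon_0(1+6\eta)}\Pr[M_{GD}(y)=r].$$

Finally, $\epsilon_0(1+6\eta)=2\lambda(1+\eta)(1+6\eta)\le2\lambda(1+8\eta)=\epsilon$. ∎

The expected number of races is at most $4/3$. By Lemma 7 and the definition of $\omega_1$, the acceptance probability is the same for all $a\ge T$. So each race needs only $k$ discounted scores and one binary search between $T-Z_r$ and $T$. No bound on the global sensitivity is needed.

### 4.5 Accuracy Analysis

**Theorem 3.** *The general version of $M_{GD}$ has depth $t$ for every admissible $\delta$, and $\epsilon t\le\Phi+O(\sqrt{N\ln N})$. The non-decreasing version has depth $t$ for every non-decreasing $\delta$, and $\epsilon t\le2N+O(\sqrt{N\ln N})$.*

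In particular, taking $\delta=LS^u(x,t)$, the error is at most $\sum_{j<t}LS^u(x,j)$ with probability $1-\beta$, where $t=(2+o(1))\ln(k/\beta)/\epsilon$. This is the guarantee of the exponential mechanism, with the same leading constant and with each copy of $\Delta u$ replaced by a local sensitivity.

### 4.6 Related Work

#### 4.6.1 Exponential Mechanism and Permute-and-Flip

For constant $\delta$, the exponential mechanism [3] has depth $\lceil2N/\epsilon\rceil$. So does permute-and-flip [7], which is report-noisy-max with exponential noise [8]. Our race uses one-sided noise in the same way.

#### 4.6.2 Generalized Exponential Mechanism

The closest earlier result is due to Raskhodnikova and Smith [5, Theorem 1.4]. In our terms, they obtain depth $\lceil4N/\epsilon\rceil$ for static $\delta$, and Definition 5 extends the form of their guarantee. Like ours, their mechanism takes $\beta$ as an input. Antonova et al. [6] restate this bound and compare several variants. We know of no earlier improvement of the constant $4$ that is uniform in $k$ and $\beta$, and of no earlier lower bound separating the depths of static and constant functions.

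#### 4.6.3 Sparse Vector and Private Candidates

The shared variable $T$, the coupling in Lemma 4 and the budget split in Lemma 6 come from the sparse vector technique [9, 10]. Selection from private candidates [11–13] chooses among the outputs of private algorithms while multiplying their budget by a factor arbitrarily close to $2$. Lemma 6 adapts these known ideas to discounted scores. Chaturvedi et al. [14] give near-optimal bounds for the related online testing problem. The new ingredients here are the gaps, the rejection step and the lower bound of Section 5.

#### 4.6.4 Local and Smooth Sensitivity

Sums of local sensitivities appear in ladder functions [15] and in approximate inverse sensitivity [16]. Durfee [17] combines bounds that interleave as in Lemma 1 with the sparse vector technique to release a number. Yamamoto and Shibuya [18] and Chaves et al. [19] perform selection with smooth sensitivity. Both scale the noise by a maximum over all elements, so one sensitive element affects the whole selection.

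## 5 Lower Bounds

**Theorem 4.** *For all $k$, $\beta$ and $\epsilon$:*

1. *There is a static pair $(u,\delta)$ for which every $\epsilon$-differentially private mechanism of depth $t$ has $\epsilon t\ge\Phi-O(\sqrt{N\ln N})$.*
2. *There is a constant pair for which every such mechanism has $\epsilon t\ge2N-8$.*

*In both pairs, $\mathcal D=\{0,1\}$, each $u(\cdot,r)$ is affine, and $\delta$ is exactly the element local sensitivity.*

The second part is a standard packing argument [20]. The first part rests on the following lemma.

**Lemma 8.** *Let $J\ge0$ be an integer with $J+2\le k$ and $(J+2)^2\le1/\beta$. There is a static pair of the above form for which every $\epsilon$-differentially private mechanism of depth $t$ satisfies*

$$\epsilon t\ \ge\ \min(\Phi,\ 2N+2JB)-(2J+4)\big(3\ln(J+2)+2\big).$$

The idea is as follows, with distances in units of $1/\epsilon$. We split the range into blocks of rapidly decreasing sensitivity and measure scores as heights, in units of each block's sensitivity. Elements of height about $B$ are rarely chosen, because $B$ changes make them bad. Packing hides one element of block $0$ a further $2K$ above them.

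This hidden element is rarely chosen, but it still constrains the mechanism. If a short move raises it above height $t$, then all of block $1$ becomes bad. A packing argument inside block $1$ that also makes this move gains a factor $\beta$, so block $1$ can hide a higher element. That element is closer to height $t$, so block $2$ can gain the factor $\beta$ twice, in two shorter moves.

In general, block $i$ hides an element at height $2K+(2i+1)B$ using $i$ moves of length $K/i+B$. These moves are long enough when $t<(2+1/i)K+2iB$. If $t<\Phi$, the process never stalls, and we reach a database on which every part of the range is unlikely.

## 6 Application: Influential Node Analysis

We return to Example 1. The database is the vector of edge indicators of a graph $G=(V,E)$, and $u(G,v)$ counts the triangles that contain $v$. Changing an edge at $v$ changes this count by at most $\deg(v)$. Changing any other edge changes it by at most $1$, and only if $\deg(v)\ge2$. Degrees change by at most $1$, so $\delta(G,t,v)=\deg(v)+t$ is admissible.

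By Theorems 2 and 3, $M_{GD}$ is $\epsilon$-edge differentially private, and with probability $1-\beta$ its output $\hat v$ satisfies

$$u(G,\hat v)\ \ge\ \max_{v\in V}\Big[u(G,v)-t\deg(v)-\binom t2\Big].$$

Here $\epsilon t\le(14/5+o(1))\ln(|V|/\beta)$ in general, and $\epsilon t\le(2+o(1))\ln|V|$ for fixed $\beta$. No public bound on the degrees is needed.

## 7 Conclusion

We determined, to leading order, how many steps of an admissible sensitivity function a private selection mechanism must concede. Letting the steps depend on the database does not change this number. Letting them depend on the element raises it from $2N/\epsilon$ to $\Phi/\epsilon$.

Three questions remain. First, the error term $O(\sqrt{N\ln N})$ is not optimized, and we ran no experiments. For moderate $N$, Lemma 6 gives a better bound than the general version of Table 1. Second, our results place the depth of the non-increasing functions of [1] only between the two values above. Third, the lower bound $\Phi$ concerns competing with all elements at once. Bounding only the error by $b(x,t,r^*)$ might be possible with a smaller $t$.

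## A Proofs

### A.1 Proof of Lemma 1

For $i\ge0$, admissibility gives

$$b(x,i+1,r)=\delta(x,0,r)+\sum_{j=0}^{i-1}\delta(x,j+1,r)\ \ge\ |u(x,r)-u(y,r)|+b(y,i,r).$$

For $i<0$, apply this to $-i-1$ with $x$ and $y$ exchanged. Since $b$ is odd in its index, we again get $b(x,i+1,r)\ge|u(x,r)-u(y,r)|+b(y,i,r)$. This proves the first claim, and $y=x$ gives the second. Taking $y=x$ in Definition 2 shows that $\delta(x,t,r)$ is non-decreasing in $t$, which gives the third. ∎

### A.2 Proof of Corollary 1

Averaging the choices $L=1$ and $L=2$,

$$\Phi\le\tfrac35(3K+2B)+\tfrac25\big(\tfrac52K+4B\big)=\tfrac{14}5N .$$

If $K=4B$, then $\Phi=8B+B\min_L(4/L+2L)=14B=\frac{14}5N$. Now apply Theorem 1. ∎

### A.3 Proof of Lemma 2

Let the database be a single bit $x$. Put $u(x,r_1)=1$, $u(x,r_2)=3x-1$ and $u(x,r_j)=0$ for $j\ge3$. Let $\delta$ be $3$ on $r_2$ and $0$ elsewhere. At $x=0$, only $r_1$ is $t$-good, whatever $t$ is.

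Let $p_x$ be the output distribution on $x$. Privacy and the absence of inversions give

$$p_0(r_1)\le e^\epsilon p_1(r_1)\le e^\epsilon p_1(r_2)\le e^{2\epsilon}p_0(r_2)\le e^{2\epsilon}p_0(r_j)\qquad(j\ge3).$$

Hence $1\ge p_0(r_1)\big(1+(k-1)e^{-2\epsilon}\big)$. ∎

### A.4 Proof of Lemma 3

Let $\Sigma=\{j\ge0:\ j\bmod(m+h)<m\}$. The noise $Z$ is the $(E+1)$-th smallest member of $\Sigma$, so $F(i)=\exp(-\lambda\,|\Sigma\cap(-\infty,i)|)$. Any $w$ consecutive integers contain at most $w$ members of $\Sigma$, and at most $w-h$ if $w\ge m+h$. Exactly $Lm$ members lie below $Lm+(L-1)h$. The cases $i=\pm\infty$ are immediate. ∎

### A.5 Proof of Lemma 4

Fix the noises $Z_{r'}$ for $r'\ne r$. By Lemma 1,

$$\ell(y,a-1,r)\ge\ell(x,a,r)\quad\text{and}\quad\ell(y,T+1-Z_{r'},r')\le\ell(x,T-Z_{r'},r').$$

Hence $A_r(y,T+1)\ge A_r(x,T)-1$, and regularity gives

$$\omega(T+1,A_r(y,T+1))\ge e^{-2\lambda}\,\omega(T,A_r(x,T)).$$

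The mass function $\pi$ of $T$ satisfies $\pi(T+1)=e^{-\gamma}\pi(T)$ for $T\ge T_0$. Dropping the first term of the left-hand sum and reindexing,

$$\sum_{T\ge T_0}\pi(T)\,\omega(T,A_r(y,T))\ \ge\ e^{-\gamma-2\lambda}\sum_{T\ge T_0}\pi(T)\,\omega(T,A_r(x,T)).$$

Now average over the noises. ∎

### A.6 Proof of Lemma 5

We must show that $u(x,r)\ge\ell(x,t,r')$ for all $r'$. This is clear unless $u(x,r')>u(x,r)$, which we assume. Since $Z_{r'}\ge0$, every integer $a\le A_r(x,T)$ satisfies

$$\ell(x,a,r)\ge\ell(x,T-Z_{r'},r')\ge\ell(x,T,r').$$

If $A_r(x,T)\ge0$, take $a=0$ and use $T\le t$.

If $\delta$ is non-decreasing and $A_r(x,T)\ge T-t$, take $a=T-t$. This gives

$$u(x,r)\ge u(x,r')-b(x,T,r')-b(x,t-T,r).$$

Monotonicity gives $b(x,t-T,r)\le b(x,t-T,r')$. Since $0\le T\le t$, Lemma 1 bounds the two subtracted terms together by $b(x,t,r')$. ∎

### A.7 Proof of Lemma 6

Put $p=\ln(2k/\beta)$ and $q=\ln(2/\beta)$. Split $\epsilon=2\lambda+\gamma$ in the ratio $\sqrt{2p}:\sqrt q$. Privacy is Lemma 4 applied to $\omega_0$.

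Let $T_0=\lfloor p/\lambda\rfloor$ and $t=T_0+\lfloor q/\gamma\rfloor$, so that $t\le(\sqrt{2p}+\sqrt q)^2/\epsilon$. Except with probability $ke^{-p}+e^{-q}=\beta$, all noises are at most $T_0$ and $T\le t$. The winner then has $A_r\ge T-Z_r\ge0$, and Lemma 5 applies. ∎

### A.8 Proof of Lemma 7

If $c=T_1-T\ge0$, then Lemma 3(1) gives $\omega_1(T,a)=e^{2\lambda c}F(T-a+2c)\ge F(T-a)$.

Next suppose $T-a\le\Gamma$. If $a=\infty$, then $\omega_2=\infty$. Otherwise put $w=\Gamma-(T-a)\ge0$. In the general version, $\mu-h=2(a-T_0+\Gamma)\ge2w\ge w$, because $T\ge T_0$. In the non-decreasing version, $\Gamma=m$ and $\mu-h=W+w\ge w$. Lemma 3(3) gives $F(\Gamma)\le\eta/k$, so

$$\omega_2(T,a)\ge e^{\lambda w}/k\ge e^{\lambda w}F(\Gamma)\ge F(\Gamma-w)=\omega_0(T,a).$$

Thus $\omega<\omega_0$ requires $T>T_1$ or $T-a>\Gamma$. In the first case $\omega_0\le1=\nu$. In the second, $\omega_0\le F(\Gamma)\le\eta/k\le\nu$. ∎

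### A.9 Proof of Theorem 3

In either version, Lemma 5 shows that a $t$-bad winner has $T>t$ or $\mu(T,A_r)<0$. We bound the probability that a single race is accepted in each case.

**Case (1): $T>t$.** Put $c=T-T_1$. By Table 1, $2c\ge m+h$, so Lemma 3(2) gives

$$\omega(T,a)\le e^{-2\lambda c}F(T-a-2c)\le e^{-\lambda h}F(T-a)\le\tfrac\beta3\,\omega_0(T,a).$$

Summed over all elements, this case has probability at most $\beta/3$.

**Case (2): $\mu<0$.** Here $\omega\le\omega_2\le e^{-\lambda h}/k\le\beta/(3k)$. Summed over the $k$ elements, this case also has probability at most $\beta/3$.

By Theorem 2, the output is $t$-bad with probability at most $(2\beta/3)/(3/4)<\beta$.

It remains to bound $t$. In the general version, $t=(L+\frac12)m+Lh+W$, so

$$\epsilon t\le(1+8\eta)\Big[\Big(2+\frac1L\Big)\ln\frac k\eta+2L\ln\frac3\beta+\frac1\eta\ln\frac1\eta\Big]+(4L+2)\epsilon .$$

By convexity of $K/L+2LB$, the minimizer satisfies $L\le\lceil\sqrt{K/(2B)}\,\rceil=O(\sqrt N)$. Also $\Phi\le3N$, and both $\eta N$ and $\eta^{-1}\ln(1/\eta)$ are $O(\sqrt{N\ln N})$. Hence $\epsilon t\le\Phi+O(\sqrt{N\ln N})$.

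In the non-decreasing version, $t=m+h+W$, so

$$\epsilon t\le(1+8\eta)\Big[2\ln\frac k\eta+2\ln\frac3\beta+\frac1\eta\ln\frac1\eta\Big]+5\epsilon=2N+O(\sqrt{N\ln N}).\qquad∎$$

### A.10 Proof of Lemma 8

**Parameters.** Let $Q=(J+2)^2$ and $\kappa=k/(J+2)\ge1$. For $0\le i\le J$, put $L_i=\max(i,1)$ and $q_i=\lfloor\kappa^{1/L_i}\rfloor$. Define the non-negative integers

$$z=\Big\lfloor\frac1\epsilon\ln\frac1{Q\beta}\Big\rfloor,\qquad c_0=\max\Big(0,\Big\lfloor\frac1\epsilon\ln\frac{q_0}Q\Big\rfloor\Big),\qquad c_i=\Big\lfloor\frac1\epsilon\ln\frac{q_i}{Q\beta}\Big\rfloor\quad(1\le i\le J),$$

and let $\theta_i=z+2L_ic_i$. We will prove that

$$t\ \ge\ \min(\theta_0+c_1,\ \dots,\ \theta_{J-1}+c_J,\ \theta_J+z). \tag{2}$$

**The instance.** Choose disjoint blocks $R_0,\dots,R_J\subseteq\mathcal R$ with $|R_i|=q_i^{L_i}\le\kappa$. The set $R_\bot$ of remaining elements is nonempty, since $(J+1)\kappa<k$.

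A database is a bit vector. Each position $p$ has a public type $v_p\in\{-1,0,1\}^{\mathcal R}$, as follows:

- There are $2z+1$ *base* positions, whose type is $1$ everywhere.
- For each $0\le i\le J$, each $1\le l\le L_i$ and each $S\subseteq R_i$, there is a group $\Pi(i,l,S)$ of $c_i$ positions. Their type is $1$ on $S$, $-1$ on $R_i\setminus S$, $-1$ on $R_{i-1}$ if $i\ge1$, and $0$ elsewhere.

The *height* of $r\in R_i$ is

$$g(x,r)=L_ic_i+L_{i+1}c_{i+1}+\sum_px_p\,v_p(r),$$

where $L_{J+1}c_{J+1}$ means $0$. Let $g_{\max}\ge1$ bound all heights on all databases, and let $\Delta_i=(2g_{\max})^{-i}$. Set

$$u(x,r)=\Delta_i\big(g(x,r)-\tfrac12\big),\qquad\delta(x,t,r)=\Delta_i\qquad(r\in R_i),$$

and $u=\delta=0$ on $R_\bot$. One position changes a height by at most $1$, and a base position changes it by exactly $1$. So $\delta$ is the element local sensitivity. The following two facts hold on every database:

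- **(F1)** An element of height $0$ is $t$-bad. Its utility is negative, while $\ell=0$ on $R_\bot$.
- **(F2)** If some element of $R_i$ has height at least $t+1$, then all of $R_\bot$ is $t$-bad, and so is all of $R_{i+1}$ if $i<J$. Indeed, that element has $\ell(x,t,\cdot)\ge\Delta_i/2>0$, while utilities in $R_{i+1}$ are less than $\Delta_{i+1}g_{\max}=\Delta_i/2$.

**A random database.** Independently for each $i$, draw a uniformly random chain

$$R_i=S_{i,0}\supseteq S_{i,1}\supseteq\dots\supseteq S_{i,L_i},\qquad|S_{i,l}|=q_i^{L_i-l},$$

and put $S_{i,L_i+1}=\emptyset$. Let $X$ have ones in the first $z$ base positions and in all the groups $\Pi(i,l,S_{i,l})$, and zeros elsewhere.

The groups of block $i+1$ cancel the term $L_{i+1}c_{i+1}$. So an element of the *layer* $S_{i,l}\setminus S_{i,l+1}$ has height

$$L_ic_i+z+c_i\big(l-(L_i-l)\big)=z+2lc_i$$

at $X$. In particular, the single element of $S_{i,L_i}$ has height $\theta_i$.

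Suppose that an $\epsilon$-differentially private mechanism $\mathcal M$ has depth $t$ and that (2) fails. Then every term of the minimum is at least $t+1$. We cover $\mathcal R$ by sets that each contain $\mathcal M(X)$ with probability at most $1/Q$.

**Case (1): the elements of height $z$.** Switching off the $z$ active base positions brings them to height $0$. By (F1), their total probability at $X$ is at most $e^{\epsilon z}\beta\le1/Q$.

**Case (2): $R_\bot$.** Switching on $z$ more base positions raises the top element of $R_J$ to height $\theta_J+z\ge t+1$. By (F2), the probability of $R_\bot$ at $X$ is at most $e^{\epsilon z}\beta\le1/Q$.

**Case (3): a layer $H=S_{i,l}\setminus S_{i,l+1}$ with $l\ge1$ and $c_i>0$.** Let $Y$ be $X$ with the group $\Pi(i,l,S_{i,l})$ switched off. Then $d(X,Y)=c_i$, and $Y$ is determined by the sets other than $S_{i,l}$.

Given those sets, $H$ is a uniformly random subset of $S_{i,l-1}\setminus S_{i,l+1}$ of size $|S_{i,l}|-|S_{i,l+1}|$. Each element of $R_i$ therefore lies in $H$ with conditional probability at most $|S_{i,l}|/|S_{i,l-1}|=1/q_i$. Hence

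$$\Pr[\mathcal M(X)\in H]\le e^{\epsilon c_i}\Pr[\mathcal M(Y)\in H]\le\frac{e^{\epsilon c_i}}{q_i}\,\Pr[\mathcal M(Y)\in R_i].$$

For $i=0$, this is at most $e^{\epsilon c_0}/q_0\le1/Q$, since $c_0>0$. For $i\ge1$, the top element of $R_{i-1}$ has height $\theta_{i-1}+c_i\ge t+1$ at $Y$. By (F2), $\Pr[\mathcal M(Y)\in R_i]\le\beta$, so the bound is at most $e^{\epsilon c_i}\beta/q_i\le1/Q$.

These sets cover $\mathcal R$, because the layers with $l=0$ or $c_i=0$ have height $z$. There are at most $3+J(J+1)/2<Q$ of them, so their probabilities sum to less than $1$. This contradiction proves (2).

**Evaluating (2).** Let $\xi=3\ln(J+2)+2$. Since $\epsilon\le1$ and $q_i\ge\kappa^{1/L_i}/2$,

$$\epsilon z\ge B-\xi,\qquad\epsilon c_0\ge K-\xi,\qquad\epsilon c_i\ge K/i+B-\xi\quad(i\ge1).$$

Thus $\epsilon\theta_i\ge2K+(2i+1)B-(2J+3)\xi$ for $0\le i\le J$. It follows that

$$\epsilon(\theta_{i-1}+c_i)\ge(2+1/i)K+2iB-(2J+4)\xi\ge\Phi-(2J+4)\xi$$

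for $1\le i\le J$, and that $\epsilon(\theta_J+z)\ge2N+2JB-(2J+4)\xi$. ∎

The zero sensitivity on $R_\bot$ is not essential. With a small enough positive value of $\delta$ there, (F1) still holds for every $t$ below the minimum in (2).

### A.11 Proof of Theorem 4

**Part (1).** Suppose first that $\min(K,B)\le4\ln N$. Then $KB\le4N\ln N$, and (1) gives $\Phi\le2N+O(\sqrt{N\ln N})$. Lemma 8 applies with $J=0$, because $k\ge2$ and $\beta\le1/4$, and it proves the claim.

Otherwise $K,B>4\ln N$. Since $N\ge\ln8$, the inequality $N>8\ln N$ forces $N>20$. Take $J=\lceil\sqrt{2K/B}\,\rceil$. Then

$$J+2\le\sqrt{N/(2\ln N)}+3\le N,$$

while $k$ and $1/\beta$ both exceed $N^4$. So Lemma 8 applies. By (1), $2N+2JB\ge\Phi$, and the error term is $O(J\ln N)=O(\sqrt{N\ln N})$.

**Part (2).** Let $c=\lfloor\ln(k/2)/\epsilon\rfloor$ and $z=\lfloor\ln(1/(3\beta))/\epsilon\rfloor$. Give each element a group of $c+z+1$ positions whose type is $1$ on that element and $-1$ on all others. Let $u(x,r)=\sum_px_pv_p(r)$ and $\delta=1$.

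At the zero database, some element $r$ has probability at most $1/k$. After $c$ positions of its group are switched on, its probability is at most $1/2$. After $z$ more are switched on, the other elements still have total probability at least $e^{-\epsilon z}/2>\beta$. Their utility is then $2(c+z)$ below that of $r$, so $t\ge2(c+z)$. Hence $\epsilon t\ge2N-2\ln6-4\ge2N-8$. ∎
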